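# A Short Convergence Proof for Branch and Bound Optimization of the $\mathbf H_\infty$-norm of Robustly Stable Parameter-dependent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balemi and Balakrishnan gave branch and bound algorithms for the maximum, the minimum and the minmax of the $\mathbf H_\infty$-norm of a linear system over a rectangle of real parameters. We give one short proof that all three terminate, provided the system is well-posed and stable throughout the rectangle and the bounds are evaluated exactly. A $2\times2$ determinant controls the gap between the bounds, and a decreasing integer counts the iterations. For the maximum, this replaces their square-root estimate of the gap by a linear one. For the minmax, it supplies the proof that their report deferred.

**Keywords:** Branch and bound, Convergence, $\mathbf H_\infty$-norm, Parameter-dependent linear systems

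## 1 Introduction

Consider the feedback system

$$
\begin{aligned}
\dot x&=Ax+B_uu+B_ww,\\
y&=C_yx+D_{yu}u+D_{yw}w,\\
z&=C_zx+D_{zu}u+D_{zw}w,\\
u&=\Delta(q)\,y+v,
\end{aligned}\tag{1.1}
$$

with real matrices and $\Delta(q)=\mathrm{diag}(q_1I_1,\dots,q_mI_m)$, where the $I_i$ are identity matrices. The vector $q$ ranges over $\mathcal Q_{\rm init}=\prod_{i=1}^m[a_i,b_i]$, with $a_i<b_i$. The input $v$ is auxiliary, and setting $v=0$ gives the system of [1].

Let $T(q)$ be the transfer matrix from $(w,v)$ to $(z,y)$, and let $P_{\rm cl}(q)$ be its block from $w$ to $z$. We write $|\cdot|$ for the Euclidean norm and $\|G\|=\sup_{\mathrm{Re}\,s>0}\sigma_{\max}(G(s))$ for the $\mathbf H_\infty$-norm. We call $G$ *stable* if $\|G\|<\infty$. Our hypothesis is robust stability:

**(S)** For every $q\in\mathcal Q_{\rm init}$, the loop is well-posed (that is, $I-\Delta(q)D_{yu}$ is invertible) and $T(q)$ is stable.

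This holds, in particular, if every closed loop is well-posed and internally stable.

Put $f(q)=\|P_{\rm cl}(q)\|$. For the minmax problem, split $q=(\xi,\eta)$ into $m_1$ design parameters and $m_2$ uncertain parameters, so that $\mathcal Q_{\rm init}=\mathcal X_{\rm init}\times\mathcal Y_{\rm init}$. The quantities to be computed are

$$
\mathcal H_{\max}=\max_{\mathcal Q_{\rm init}}f,\qquad
\mathcal H_{\min}=\min_{\mathcal Q_{\rm init}}f,\qquad
\mathcal H_{\rm minmax}=\min_{\xi\in\mathcal X_{\rm init}}\ \max_{\eta\in\mathcal Y_{\rm init}}f(\xi,\eta).
$$

Sections 2 and 3 recall the algorithms and bounds of [1]. After $k$ iterations, each algorithm holds a lower estimate $L_k$ and an upper estimate $U_k$. The *size* of a rectangle is half the length of its longest edge.

**Theorem 1.1** *Assume* (S). *Then there is $\kappa>0$ with $\|T(q)\|\le\kappa$ on $\mathcal Q_{\rm init}$. Given $\epsilon>0$, put $\delta=\epsilon/(\kappa(2\kappa+\epsilon))$. With the bounds evaluated exactly and ties broken arbitrarily, the following hold.*

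1. *On any subrectangle of size $r<1/\kappa$, the two bounds for $\mathcal H_{\max}$ differ by at most*
$$e(r)=\frac{\kappa^2r}{1-\kappa r},$$
*and so do the two bounds for $\mathcal H_{\min}$.*
2. *Each of the three algorithms keeps its target in $[L_k,U_k]$ and reaches $U_k-L_k\le\epsilon$ in finitely many iterations.*
3. *For $\mathcal H_{\max}$ and $\mathcal H_{\min}$, the number of iterations is less than $\prod_i\max\{1,(b_i-a_i)/\delta\}$, which is $O(\epsilon^{-m})$.*

**Remark:** For small $r$ we have $e(r)\le2\kappa^2r\le2\kappa^2\sqrt r$, so part 1 contains Propositions A.1 and A.2 of [1]. Section 3.2 shows that (S) cannot be weakened for $\mathcal H_{\max}$.

The proof in [1] estimates the two gaps separately. For $\mathcal H_{\max}$ it bounds a block matrix by the sum of its block norms. This costs a square root and leads to a division by $f^{1/2}$. The iteration count is quoted from other work. The standard count, given in [2] and presented in [3], passes from the volume of a rectangle through its aspect ratio to its size. Chen and Zhou [4] use a nested sequence of boxes for a related algorithm, but they assume that the gap vanishes and obtain no count.

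Here the block norms are kept in a $2\times2$ matrix, and the same error term $e(r)$ then serves both bounds. One counting argument, with no volumes or aspect ratios, covers all three algorithms. No result from the literature is used without proof.

The tools are classical. The energy argument in Theorem 3.1 is of Redheffer's type [5]. The comparison with the matrix of block norms appears in [6] and is common in small gain analysis of interconnections. Counting by the depth of a bisection tree is folklore. Closely related algorithms are treated in [7, 8, 9]. We have not compared our argument with the full texts of those three papers, and claim no priority over them for any single estimate.

## 2 The Branch and Bound Algorithms

Rectangles may be degenerate, and $c_{\mathcal Q}$ denotes the centre of $\mathcal Q$. To *bisect* a rectangle is to halve it across a longest edge. A single point is left as it is.

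Section 3 constructs functions $\Phi_{\rm lb}$ and $\Phi_{\rm ub}$ such that

$$\Phi_{\rm lb}(\mathcal Q)\le f(q)\le\Phi_{\rm ub}(\mathcal Q)\qquad\text{for all }q\in\mathcal Q,\tag{2.1}$$

with equalities when $\mathcal Q$ is a point.

### 2.1 The algorithm for maximization

The bounds on a rectangle are $f(c_{\mathcal Q})$ and $\Phi_{\rm ub}(\mathcal Q)$. The algorithm keeps a partition of $\mathcal Q_{\rm init}$, initially trivial, over which $L_k=\max f(c_{\mathcal Q})$ and $U_k=\max\Phi_{\rm ub}(\mathcal Q)$. While $U_k-L_k>\epsilon$, it bisects a rectangle attaining $U_k$.

### 2.2 The algorithm for minimization

The bounds are now $\Phi_{\rm lb}(\mathcal Q)$ and $f(c_{\mathcal Q})$, with $L_k=\min\Phi_{\rm lb}(\mathcal Q)$ and $U_k=\min f(c_{\mathcal Q})$. A rectangle attaining $L_k$ is bisected.

### 2.3 The algorithm for minmax problems

Define

$$\Psi_{\rm lb}(\mathcal X,\mathcal Y)=\Phi_{\rm lb}(\mathcal X\times\{c_{\mathcal Y}\}),\qquad
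\Psi_{\rm ub}(\mathcal X,\mathcal Y)=\Phi_{\rm ub}(\{c_{\mathcal X}\}\times\mathcal Y).\tag{2.2}$$

The algorithm keeps a collection of pairs $(\mathcal X,\ell)$. The rectangles $\mathcal X$ partition $\mathcal X_{\rm init}$, and each list $\ell$ is a partition of $\mathcal Y_{\rm init}$. Put

$$L(\mathcal X,\ell)=\max_{\mathcal Y\in\ell}\Psi_{\rm lb}(\mathcal X,\mathcal Y),\qquad
U(\mathcal X,\ell)=\max_{\mathcal Y\in\ell}\Psi_{\rm ub}(\mathcal X,\mathcal Y).$$

Then $L_k$ and $U_k$ are the minima of $L$ and $U$ over the current pairs.

**The Algorithm**

> Start with the single pair $(\mathcal X_{\rm init},\{\mathcal Y_{\rm init}\})$. While $U_k-L_k>\epsilon$:
>
> 1. Choose a pair with $L(\mathcal X,\ell)=L_k$.
> 2. Choose $\mathcal Y\in\ell$ with $\Psi_{\rm ub}(\mathcal X,\mathcal Y)=U(\mathcal X,\ell)$.
> 3. Bisect $\mathcal Y$, and call the resulting list $\ell'$.
> 4. Bisect $\mathcal X$, and replace $(\mathcal X,\ell)$ by one pair $(\mathcal X',\ell')$ for each piece $\mathcal X'$.

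When $m_1=0$, $\mathcal X_{\rm init}$ is a point and this is the algorithm for maximization. When $m_2=0$, it is the algorithm for minimization. We therefore need to analyse only this one.

**Proposition 2.1** *If* (2.1) *holds, then $L_k\le\mathcal H_{\rm minmax}\le U_k$.*

**Proof:** Let $W(\xi)=\max_\eta f(\xi,\eta)$. For a current pair and $\xi\in\mathcal X$, we have $\Psi_{\rm lb}(\mathcal X,\mathcal Y)\le f(\xi,c_{\mathcal Y})\le W(\xi)$ for all $\mathcal Y\in\ell$. The rectangles $\mathcal X$ cover $\mathcal X_{\rm init}$, so $L_k\le\min W$. Each list covers $\mathcal Y_{\rm init}$, so $U(\mathcal X,\ell)\ge W(c_{\mathcal X})\ge\min W$. ■

## 3 Bound Computations

### 3.1 A Loop Transformation

Let $\mathcal Q\subseteq\mathcal Q_{\rm init}$ have centre $c$ and half-lengths $r_1,\dots,r_m$. Put $F=\Delta(r_1,\dots,r_m)$ and

$$
P=\begin{bmatrix}P_{zw}&P_{zu}\\P_{yw}&P_{yu}\end{bmatrix}
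=\begin{bmatrix}I&0\\0&F^{1/2}\end{bmatrix}T(c)\begin{bmatrix}I&0\\0&F^{1/2}\end{bmatrix}.\tag{3.1}
$$

This is the loop-transformed system of [1]. (The printed realization there has a stray factor $K$ in $\tilde D_{zu}$.) Note that $\|P_{zw}\|=f(c)$.

For $q\in\mathcal Q$, write $\Delta(q-c)=F^{1/2}\tilde\Delta F^{1/2}$ with $\tilde\Delta$ diagonal and $\|\tilde\Delta\|\le1$. The loop at $q$ with $v=0$ is the loop at $c$ with $v=F^{1/2}\tilde u$, where $\tilde u=\tilde\Delta\tilde y$ and $\tilde y=F^{1/2}y$. Since $P$ maps $(w,\tilde u)$ to $(z,\tilde y)$, we obtain

$$P_{\rm cl}(q)=P_{zw}+P_{zu}\tilde\Delta(I-P_{yu}\tilde\Delta)^{-1}P_{yw}\tag{3.2}$$

whenever $\|P_{yu}\|<1$. The inverse is then stable, with norm at most $1/(1-\|P_{yu}\|)$, by the Neumann series.

### 3.2 Bounds for $\mathcal H_{\max}$

With $\inf\emptyset=\infty$, define

$$
P_\beta=\begin{bmatrix}P_{zw}/\beta&P_{zu}/\sqrt\beta\\P_{yw}/\sqrt\beta&P_{yu}\end{bmatrix},\qquad
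\Phi_{\rm ub}(\mathcal Q)=\inf\{\beta>0:\|P_\beta\|<1\}.
$$

The right half of (2.1) follows from the next statement, which is Theorem 3.1 of [1].

**Theorem 3.1** *Let $P$ be stable, $\beta>0$ and $\gamma=\|P_\beta\|<1$. For every stable $\tilde\Delta$ with $\|\tilde\Delta\|\le1$, structured or not, the right side of* (3.2) *has norm at most $\gamma\beta<\beta$.*

**Proof:** Since $\|P_{yu}\|\le\gamma<1$, the loop equations are solvable. Fix $s$ with $\mathrm{Re}\,s>0$ and a vector $w$. The matrix $P_\beta(s)$ maps $(\sqrt\beta\,w,\tilde u)$ to $(z/\sqrt\beta,\tilde y)$, and $|\tilde u|\le|\tilde y|$. Hence

$$|z|^2/\beta+|\tilde y|^2\le\gamma^2\big(\beta|w|^2+|\tilde u|^2\big)\le\gamma^2\beta|w|^2+|\tilde y|^2,$$

so $|z|\le\gamma\beta|w|$. ■

**Remark:** The maximization algorithm can produce a finite $U_k$ only if (S) holds. Indeed, suppose $\mathcal Q$ is nondegenerate, the loop at $c$ is well-posed, and $\Phi_{\rm ub}(\mathcal Q)<\infty$. Then $T(c)$ is stable because $F$ is invertible. For $q\in\mathcal Q$, the matrix

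$$I-T_{yv}(c)\Delta(q-c)=F^{-1/2}(I-P_{yu}\tilde\Delta)F^{1/2}$$

has a stable inverse, so the loop at $q$ is well-posed and $T(q)$ is stable. The hypothesis "$\mathcal H_{\max}<\infty$" in Proposition A.1 of [1] must therefore be read as robust stability, as it is in Section 4.2 of that report.

### 3.3 Bounds for $\mathcal H_{\min}$

If $\|P_{yu}\|<1$, define

$$\Phi_{\rm lb}(\mathcal Q)=\max\left\{0,\ f(c)-\frac{\|P_{zu}\|\,\|P_{yw}\|}{1-\|P_{yu}\|}\right\}.\tag{3.3}$$

Otherwise put $\Phi_{\rm lb}(\mathcal Q)=0$. The triangle inequality in (3.2) gives the left half of (2.1). When $\mathcal Q$ is a point, $F=0$ and both $\Phi_{\rm lb}$ and $\Phi_{\rm ub}$ equal $f(c)$.

### 3.4 Bounds for $\mathcal H_{\rm minmax}$

Freezing a parameter makes the corresponding rows and columns of $P$ zero, and such rows and columns do not affect norms. Thus (2.2) gives the bounds (3.9) and (3.10) of [1].

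## 4 An Example

This example shows that the orders in Theorem 1.1 are sharp. It is not needed for the proof.

Take $\mathcal Q_{\rm init}=[0,1]^m$, blocks $I_i$ of order two, and the static system

$$y=(w,\dots,w)^T,\qquad z=mw+\sum_{i=1}^m(u_{2i-1}-u_{2i}).$$

Then $f\equiv m$. Let $\rho$ be the sum of the $m$ edge lengths of $\mathcal Q$. We have $P_{yu}=0$ and $\|P_{zu}\|=\|P_{yw}\|=\sqrt\rho$. After orthogonal changes of input and output coordinates, $P_\beta$ is

$$\begin{bmatrix}m/\beta&\sqrt{\rho/\beta}\\ \sqrt{\rho/\beta}&0\end{bmatrix}$$

bordered by zeros. Hence $\Phi_{\rm ub}=m+\rho$ and $\Phi_{\rm lb}=m-\rho$, so both gaps are of exactly linear order. The algorithms for $\mathcal H_{\max}$ and $\mathcal H_{\min}$ stop only when every rectangle has $\rho\le\epsilon$. This takes at least $\epsilon^{-m}-1$ iterations.

Now let $m_1=m_2=1$ and $\epsilon\le1$. A pair obtained by $t$ successive replacements has a list of $t+1$ intervals, so $L=2-2^{-t}$ and $U\ge2+1/(t+1)$. The algorithm always chooses a pair with the smallest $t$, and it cannot stop until some pair has $t+1>1/\epsilon$. It therefore takes more than $2^{1/\epsilon-2}$ iterations. This is why part 3 of Theorem 1.1 excludes the minmax.

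## 5 Conclusions

Under robust stability, the convergence of the algorithms of [1] rests on two facts:

- On a rectangle of small size $r$, every bound is within $e(r)$ of the value at the centre.
- Every iteration bisects a rectangle of size greater than $\delta$, and this lowers a nonnegative integer.

We make no claim about $\mathcal H_{\min}$ or $\mathcal H_{\rm minmax}$ when (S) fails.

## A Proof of convergence

### A.1 Convergence of the bounds

We first obtain $\kappa$. The loop at $q$ is the loop at $c$ with $\Delta(q-c)y$ added to $v$, so

$$T(q)=T(c)+T(c)\,\mathrm{diag}\big(0,\Delta(q-c)\big)\,T(q).$$

Under (S), it follows that $\|T(q)\|\le2\|T(c)\|$ whenever $\|T(c)\|\,\|\Delta(q-c)\|\le1/2$. Thus $\|T\|$ is locally bounded, and by compactness it is at most some $\kappa>0$ on $\mathcal Q_{\rm init}$. The same identity shows that $f$ is Lipschitz, so the extrema in Section 1 are attained.

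**Proposition A.1** *Assume* (S). *If $\mathcal Q\subseteq\mathcal Q_{\rm init}$ has centre $c$ and size $r<1/\kappa$, then*

$$f(c)-e(r)\le\Phi_{\rm lb}(\mathcal Q)\le\Phi_{\rm ub}(\mathcal Q)\le f(c)+e(r).$$

**Proof:** By (3.1), $\|P_{zu}\|$ and $\|P_{yw}\|$ are at most $\kappa\sqrt r$, and $\|P_{yu}\|\le\kappa r$. Inserting these in (3.3) gives the first inequality. The second follows from (2.1).

For the third, the blocks of $P_\beta$ have norms at most the entries of

$$N=\begin{bmatrix}f(c)/\beta&\kappa\sqrt{r/\beta}\\ \kappa\sqrt{r/\beta}&\kappa r\end{bmatrix}.$$

The two blocks of the vector $P_\beta(s)(x_1,x_2)^T$ therefore have lengths at most the entries of $N(|x_1|,|x_2|)^T$. Hence $\|P_\beta\|\le\|N\|$.

Since $N$ is symmetric with nonnegative trace, its norm is its larger eigenvalue. So $\|N\|<1$ exactly when $I-N$ is positive definite. As $1-\kappa r>0$, this amounts to

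$$0<\det(I-N)=\frac{1-\kappa r}{\beta}\,\big(\beta-f(c)-e(r)\big).$$

Every $\beta>f(c)+e(r)$ thus satisfies $\|P_\beta\|<1$. ■

### A.2 Convergence of the algorithms

For a rectangle with half-lengths $r_i$, let

$$d(\mathcal Q)=\sum_i\big\lceil\log_2\max\{1,r_i/\delta\}\big\rceil.$$

Bisection lowers $d$ by one if the size exceeds $\delta$. Otherwise $d$ is zero and stays zero.

**Proposition A.2** *Suppose $\Psi_{\rm ub}(\mathcal X,\mathcal Y)-\Psi_{\rm lb}(\mathcal X,\mathcal Y)\le\epsilon$ whenever $\mathcal X$ and $\mathcal Y$ both have size at most $\delta$. Put $h_0=d(\mathcal X_{\rm init})+2^{d(\mathcal Y_{\rm init})}-1$. Then the algorithm of Section 2.3 stops within $2^{h_0}-1$ iterations, and within $h_0$ iterations if $m_1=0$.*

**Proof:** Give each pair the nonnegative integer

$$h(\mathcal X,\ell)=d(\mathcal X)+\sum_{\mathcal Y\in\ell}\big(2^{d(\mathcal Y)}-1\big),$$

which equals $h_0$ for the initial pair. In any iteration, the choices in steps 1 and 2 give

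$$\epsilon<U_k-L_k\le U(\mathcal X,\ell)-L(\mathcal X,\ell)\le\Psi_{\rm ub}(\mathcal X,\mathcal Y)-\Psi_{\rm lb}(\mathcal X,\mathcal Y).$$

So $\mathcal X$ or $\mathcal Y$ has size greater than $\delta$. Bisecting such a rectangle lowers $h$ by one; for $\mathcal Y$ this is the identity $2(2^{d-1}-1)=(2^d-1)-1$. Bisecting a rectangle of size at most $\delta$ leaves $h$ unchanged.

The chosen pair is therefore replaced by at most two pairs with smaller $h$. By the same identity, the sum of $2^h-1$ over all pairs falls by at least one. This sum is nonnegative and starts at $2^{h_0}-1$. If $m_1=0$, there is only one pair, and its $h$ falls at every iteration. ■

**Proof of Theorem 1.1:** Part 1 follows from Proposition A.1, and the enclosure in part 2 is Proposition 2.1.

The two rectangles in (2.2) have the same centre. If $\mathcal X$ and $\mathcal Y$ have size at most $\delta$, which is less than $1/\kappa$, Proposition A.1 gives $\Psi_{\rm ub}-\Psi_{\rm lb}\le2e(\delta)=\epsilon$. Proposition A.2 now proves termination.

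When $m_1=0$ or $m_2=0$, its count is

$$2^{d(\mathcal Q_{\rm init})}-1<\prod_i\max\{1,(b_i-a_i)/\delta\},$$

which is part 3. ■

## References

[1] S. Balemi and V. Balakrishnan. *Global optimization of $\mathbf H_\infty$-norm of parameter-dependent linear systems.* Report 91-15, Automatic Control Laboratory, ETH Zürich.

[2] V. Balakrishnan, S. Boyd and S. Balemi. Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems. *Int. J. Robust and Nonlinear Control* 1, 1991.

[3] S. Boyd, A. Ghosh and A. Magnani. *Branch and bound methods.* Notes for EE392o, Stanford University, 2003.

[4] X. Chen and K. Zhou. Parallel branch and bound algorithm for computing maximal structured singular value. arXiv:0805.1669.

[5] R. M. Redheffer. On a certain linear fractional transformation. *J. Math. and Phys.* 39, 1960.

[6] J.-C. Hou and H.-K. Du. Norm inequalities of positive operator matrices. *Integral Equations and Operator Theory* 22, 1995.

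[7] S. Balemi, S. Boyd and V. Balakrishnan. Computation of the maximum $\mathbf H_\infty$-norm of parameter-dependent linear systems by a branch and bound algorithm. *Proc. MTNS*, 305–310, 1991.

[8] V. Balakrishnan and S. Boyd. Global optimization in control system analysis and design. In C. T. Leondes, editor, *Control and Dynamic Systems* 53, 1–56. Academic Press, 1992.

[9] L. Ravanbod, D. Noll and P. Apkarian. Branch and bound algorithm with applications to robust stability. *J. Global Optimization* 67, 2017.
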